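# Poles of the Dual Filter: Golden-Ratio Growth of the Weights for Hidden Markov Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** The dual filter of Chang and Mehta writes the posterior of a hidden Markov model (HMM) as a sum of attention-like weights, one for each token of the prompt. The weights come from an optimal feedback law that generalizes Kalman's. Kalman's feedback is stabilizing, and we ask whether this one is. It is not, and we determine exactly how unstable it can be. The weight at lag $k$ is at most a constant times the $k$-th Fibonacci number, and the bound is attained. The steady-state closed-loop poles, taken over all positive HMMs, are identified exactly. Their closure is Solomyak's set, known in number theory as the closure of the Galois conjugates of Parry numbers. Instability also occurs on typical data. For every rate below the golden ratio, the weight of the first token grows at least at that rate almost surely, on an open set of four-state models. The set contains a trigram model, whose prediction ignores all but the last two tokens. The same growth occurs with an arbitrarily small second eigenvalue of the transition matrix. For mixing chains, a one-line change to the algorithm restores stability and preserves the posterior.

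**Keywords:** Nonlinear predictor, dual filter, closed-loop stability, hidden Markov model, zeros of power series.

## 1. Introduction

A linear predictor is a weighted sum of past observations. For a linear Gaussian model, the weights are the optimal input of a dual control system. Under the usual detectability and stabilizability assumptions, the closed-loop poles of this system lie in the open unit disk. The weights therefore fade geometrically with the lag (Kailath et al., 2000).

Chang and Mehta (2025) extended this duality to HMMs with finitely many tokens. Their algorithm, the dual filter, assigns a scalar weight to every token of a given prompt, as an attention head does. They plot these weights to display short- and long-term correlations, and relate their range to the second eigenvalue $\lambda_2$ of the transition matrix. This paper studies the stability of the feedback loop that produces the weights.

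### 1.1 Math preliminaries: The model and the dual filter

The state $X$ is a Markov chain on $\mathbb S=\{1,\dots,d\}$ with prior $\mu$ and transition matrix $A$. Tokens lie in $\mathbb O=\{0,\dots,m\}$, with $m\ge1$. Given the past and $X_t=x$, the variables $X_{t+1}$ and $Z_{t+1}$ are independent, with laws $A(x,\cdot)$ and $C(x,\cdot)$. A model is *positive* if all entries of $A$ and $C$ are positive.

**Notation:** Functions on $\mathbb S$ are column vectors, multiplied pointwise, and $\rho(f)=\sum_x\rho(x)f(x)$. The oscillation $\operatorname{osc}f=\max f-\min f$ is a norm on the space $\mathbb V$ of functions modulo constants. The golden ratio is $\varphi=(1+\sqrt5)/2$.

Fix a prompt $z_1,\dots,z_T$, and let $\pi_t$ be the law of $X_t$ given its first $t$ tokens. Put
$$
g_t=C(\cdot,z_{t+1}),\qquad h_t=1-g_t,\qquad c_t=2g_t-1,\qquad q_t=\pi_t(g_t).
$$
We assume $0<q_t<1$. This is automatic when every prompt has positive probability.

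**Dual filter:** For a function $f$, set $y_T=f$ and, for $t=T-1,\dots,0$,
$$
u_t=-\frac{\pi_t\big((c_t-\pi_t(c_t))\,Ay_{t+1}\big)}{1-\pi_t(c_t)^2},\qquad y_t=Ay_{t+1}+c_tu_t. \tag{1}
$$
The output is
$$
\pi_T(f)=\mu(y_0)-\sum_{t=0}^{T-1}u_t. \tag{2}
$$
This is the single-shot algorithm of Chang and Mehta (2025, Algorithms 2 and 3). It is also their layer map at its fixed point. The choice $f=C(\cdot,z)$ gives the probability that the next token is $z$. We call $u_t$ the *weight* of the token $z_{t+1}$, and $T-t$ its *lag*.

### 1.2 Problem statement

The left-hand side of (2) is bounded, and for a positive model it forgets old tokens exponentially fast. Must the weights on the right-hand side fade too? If not, how fast can they grow, and which region replaces the unit disk as the location of the poles?

**Remark 1 (Two kinds of weights).** Chang and Mehta also construct adapted, vector-valued weights $U_t$ from a backward *stochastic* difference equation. Our question concerns the pathwise weights $u_t$, which their algorithms compute and their figures show. Remark 4 compares the two.

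### 1.3 Contributions of this paper

1. We find the best possible bound on the weight at each lag (Theorem 1).
2. We determine the set of closed-loop poles of positive models (Theorem 2).
3. We show that the worst-case growth rate $\varphi$ is approached almost surely, on open sets of models. Finite memory does not prevent this, nor does a small $|\lambda_2|$ (Theorem 3).
4. We give a modification of (1) that preserves (2). For a mixing chain, its weights decay at any prescribed rate larger than $|\lambda_2|$ (Proposition 2).

### 1.4 Relevant literature

Existing stability results for the dual control system concern its adapted version. Kim and Mehta (2023) study a variance decay property in continuous time. Mehta (2026) treats finite HMMs in discrete time. He shows that the variance of the adapted backward process is a Lyapunov function, and uses it to prove filter stability. These results average over prompts and do not control (1). Gonzalez et al. (2026) bound the convergence rates of parallel fixed-point iterations in terms of the stability of the linear system inside each iteration. For the dual filter, that system is (1). We know of no earlier analysis of its stability.

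The extremal objects that appear here are classical. Solomyak (1994) studied the zeros of power series with coefficients in $[0,1]$. For the golden-ratio bound, see also Flatto et al. (1994) and, for coefficients in $\{0,1\}$, Odlyzko and Poonen (1993). Fibonacci bounds for inverses of triangular $(0,1)$-matrices appear in Farber and Berman (2013) and Altınışık et al. (2015). The upper bound in Theorem 1 is a relative of these, and our examples use the classical alternating pattern of coefficients. The proof of Theorem 3 uses the standard robustness of strictly invariant cones (see Ruelle, 1979).

What is new is the reduction of the dual filter to these objects, their realization by positive HMMs, and the almost sure instability.

### 1.5 Outline of the remainder of this paper

Section 2 gives an equation for the weights and the Fibonacci bound. Section 3 describes the poles, and Section 4 treats sampled prompts. Section 5 presents the stable modification, and Section 6 concludes. Proofs are in the Appendix.

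## 2. Counterfactual equation: A sharp bound on the weights

Let $D_t$ be the event that the observations first depart from the prompt at time $t+1$:
$$
D_t=\{Z_1=z_1,\dots,Z_t=z_t,\ Z_{t+1}\ne z_{t+1}\}.
$$
Let $\tilde\pi_{t+1}$ be the law of $X_{t+1}$ given $D_t$. By Bayes' rule,
$$
\pi_{t+1}(y)=\frac{\pi_t(g_t\,Ay)}{q_t},\qquad \tilde\pi_{t+1}(y)=\frac{\pi_t(h_t\,Ay)}{1-q_t}. \tag{3}
$$
Write $w_t=2u_t$ and $\bar y_t=y_t-\pi_t(y_t)$.

**Proposition 1.** *For $0\le t<T$,*
$$
w_t=\tilde\pi_{t+1}(\bar y_{t+1}),\qquad \bar y_t=A\bar y_{t+1}-w_th_t. \tag{4}
$$
*Consequently,*
$$
w_t+\sum_{s=t+1}^{T-1}\mathsf P(Z_{s+1}\ne z_{s+1}\mid D_t)\,w_s=\mathsf E\big(f(X_T)\mid D_t\big)-\pi_T(f). \tag{5}
$$

*Proof.* See Appendix A.

The weights thus solve a unit triangular system whose entries are probabilities. This structure limits their growth, but it does not force decay.

On $\mathbb V$, recursion (1) reads $y_t=M_ty_{t+1}$, where the *step matrix* is
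$$
M_ty=Ay-(\tilde\pi_{t+1}-\pi_{t+1})(y)\,h_t. \tag{6}
$$
Both quantities in (3) are averages of $Ay$. Therefore
$$
|w_t|\le\operatorname{osc}(Ay_{t+1}),\qquad \operatorname{osc}(M_ty-Ay)\le\operatorname{osc}(g_t)\operatorname{osc}(Ay). \tag{7}
$$

For $0<\sigma\le1$, define $F_1=F_2=1$ and $F_{k+1}=F_k+\sigma F_{k-1}$.

**Theorem 1.** *Suppose $\operatorname{osc}C(\cdot,z)\le\sigma$ for every token $z$. Then, for every prompt,*
$$
|u_{T-k}|\le\tfrac12F_k\operatorname{osc}f,\qquad 1\le k\le T.
$$
*For every $\sigma$ and $k$, the constant is the best possible, even among positive models with four states and two tokens.*

*Proof.* See Appendix B.

Every model satisfies the hypothesis with $\sigma=1$. The $F_k$ are then the Fibonacci numbers, so the weights never grow faster than $\varphi^k$, whatever $d$ and $m$ are.

**Example 1 ($d=4$, $m=1$).** For $0<\epsilon<1$, let
$$
A=\begin{pmatrix}\epsilon&1-\epsilon&0&0\\0&0&1&0\\0&0&0&1\\0&0&1&0\end{pmatrix},\qquad
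C(\cdot,0)=\begin{pmatrix}\sigma\\0\\0\\\sigma\end{pmatrix},\qquad
f=\begin{pmatrix}0\\0\\1\\0\end{pmatrix},
$$
and let $\mu$ be the first row of $A$. Take the prompt $00\cdots0$. For $\sigma=1$,
$$
2u_{T-1},\ 2u_{T-2},\ 2u_{T-3},\ \ldots\;=\;1,\,-1,\,2,\,-3,\,5,\,-8,\ \ldots
$$
At $T=256$, the context length in Chang and Mehta's experiments, formula (2) obtains a probability by cancelling terms larger than $10^{52}$.

## 3. Closed-loop poles: Solomyak's set

Consider a positive model and a prompt that repeats one token $z$. Put $g=C(\cdot,z)$ and $h=1-g$. By the Perron–Frobenius theorem, $\pi_t$ converges to the normalized left Perron vector $\bar\pi$ of $\operatorname{diag}(g)A$. Hence $\tilde\pi_t$ and $M_t$ converge, to limits $\tilde\pi$ and $M$. The *poles* are the $d-1$ complex eigenvalues of $M$ on $\mathbb V$. They are the counterparts of the poles of the steady-state Kalman filter.

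Define
$$
\Phi=\{|\lambda|\le1\}\ \cup\ \Big\{|\lambda|>1:\ 1+\sum_{k\ge1}a_k\lambda^{-k}=0\ \text{ for some } a_1,a_2,\ldots\in[0,1]\Big\}.
$$
This subset of $\mathbb C$ is compact, because $[0,1]^{\mathbb N}$ is compact and the equation forces $|\lambda|\le2$. Replacing $a_k$ by $s^ka_k$ shows that it is star-shaped about $0$.

**Theorem 2.** *A complex number is a pole of some positive model if and only if it belongs to*
$$
\Phi_-=\{s\lambda:\ 0\le s<1,\ \lambda\in\Phi\}.
$$
*Every point of $\Phi_-$ is attained with two tokens. In particular, the closure of the set of poles is $\Phi$.*

*Proof.* See Appendix C.

**Remark 2 (The shape of $\Phi$).** A real number $\beta>1$ is a Parry number if the orbit of $1$ under $x\mapsto\beta x \bmod 1$ is finite. Solomyak (1994) proved that $\Phi$ is the closure of the set of Galois conjugates, other than $\beta$ itself, of all Parry numbers $\beta$. The set lies in $\{|\lambda|\le\varphi\}$ and meets the real axis in $[-\varphi,1]$. The real poles therefore fill exactly the interval $(-\varphi,1)$. Our proofs do not use Solomyak's theorem.

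**Remark 3 (Instability begins at three states).** For $d=2$, the step matrix is the scalar
$$
\lambda_2\Big(1-\frac{\operatorname{var}_{\pi_t}(g_t)}{q_t(1-q_t)}\Big),
$$
whose modulus is at most $|\lambda_2|$.

For $d=3$, take $g=(1,\frac14,0)$, and let $A$ have rows $(1-\epsilon,\epsilon,0)$, $(0,0,1)$ and $(0,1,0)$. Then $\bar\pi$ is proportional to $\big(1,\frac{\epsilon}{1-\epsilon},\frac{\epsilon}{4(1-\epsilon)^2}\big)$. As $\epsilon\to0$, we have $\tilde\pi\to(0,\frac14,\frac34)$, and the poles tend to the roots of $16\lambda^2+15\lambda-3$. One root is less than $-1$. The Perron eigenvalue is simple, so the instability persists for nearby positive models.

## 4. Sampled prompts: Almost sure growth

A long constant prompt is atypical, and the other tokens in a sampled prompt might be expected to undo the growth. The next result shows that they need not. A set of models is called open if it is open among all triples $(\mu,A,C)$ with given $d$ and $m$. A nonempty open set contains positive models and has positive Lebesgue measure.

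**Theorem 3.** *Let $1<r<\varphi$. There is a nonempty open set of models with the following property. Sample $Z_1,Z_2,\ldots$ from the model, and run (1) on the first $T$ tokens with $f=C(\cdot,0)$. Then, almost surely,*
$$
|u_0|\ge r^T\quad\text{for all sufficiently large }T.
$$
*In these models every prompt has positive probability. The set can be chosen to satisfy either of the following conditions.*

*(a) It has $d=4$ and contains a model in which $\pi_t$ depends only on the last two tokens.*

*(b) All its models have $|\lambda_2|<\gamma$, for any prescribed $\gamma>0$, and it contains a model in which $\pi_t$ depends only on a fixed number of recent tokens.*

*Proof.* See Appendix D.

By Theorem 1, the number $\varphi$ cannot be increased.

**Remark 4 (The weights do not measure memory).** When every prompt has positive probability, the adapted weights $U$ are unique. They are obtained by averaging out $Z_T,Z_{T-1},\ldots$ from $\pi_T(f)$ in turn (Chang and Mehta, 2025, Appendix A). In the trigram model of part (a), the result is constant after two steps, so $U_t=0$ for all $t<T-2$. The first token has no effect on the prediction, and its adapted weight is zero. Its pathwise weight nevertheless grows exponentially.

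## 5. A stable modification

Bayes' rule is unchanged when the likelihood is multiplied by a constant, but the feedback (1) is not. This freedom can be used to lower the gain.

**Proposition 2.** *Let $0<\theta\le1$, and run (1) with $c_t=2\theta\,C(\cdot,z_{t+1})-1$. Then (2) still holds. Suppose that $\operatorname{osc}(A^ky)\le Kr^k\operatorname{osc}y$ for all $k\ge0$ and all $y$, where $r>0$. Then, for every $C$ and every prompt,*
$$
|u_{T-k}|\le\tfrac12K\,r^k(1+K\theta)^{k-1}\operatorname{osc}f.
$$

*Proof.* See Appendix E.

If $A$ is irreducible and aperiodic, the hypothesis holds for every $r>|\lambda_2|$ with some $K$. A small $\theta$, depending only on $A$ and the desired rate, then gives decay at any rate in $(|\lambda_2|,1)$. For $\theta=1/N$, the modification amounts to splitting each token into $N$ equally likely synonyms.

## 6. Discussion and directions for future work

The pathwise feedback of the dual filter need not be stabilizing. Its extreme growth rate is $\varphi$, both in the worst case and almost surely. The models in Theorem 3 emit one token most of the time. We make no claim about the random models in Chang and Mehta's experiments, or about trained transformers. Two questions remain.

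**1. Fixed dimension:** Theorem 2 allows any number of states. The pole region for a given $d$ would be an analogue of Karpelevich's (1951) region for the eigenvalues of stochastic matrices.

**2. One-step mixing:** The Dobrushin coefficient of $A$ is its norm on $\mathbb V$. If it is below $1/2$, the unmodified weights decay, by Proposition 2 with $K=\theta=1$. In Example 1 with $\sigma=1$, replacing $A$ by $sA+(1-s)\mathbf 1\mu^{\mathsf T}$ gives coefficient $s$ and weights of size $s^kF_k/2$. The critical coefficient therefore lies in $[1/2,1/\varphi]$. We have not determined it.

## Appendix A. Proof of Proposition 1

We have
$$
c_t-\pi_t(c_t)=2\big((1-q_t)g_t-q_th_t\big),\qquad 1-\pi_t(c_t)^2=4q_t(1-q_t).
$$
Substituting into (1) and using (3) gives $w_t=(\tilde\pi_{t+1}-\pi_{t+1})(y_{t+1})$. This is the first identity in (4). It also gives
$$
\pi_t(Ay_{t+1})=q_t\pi_{t+1}(y_{t+1})+(1-q_t)\tilde\pi_{t+1}(y_{t+1})=\pi_{t+1}(y_{t+1})+(1-q_t)w_t. \tag{8}
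$$
Since $c_t=1-2h_t$, we have $y_t=Ay_{t+1}+u_t-w_th_t$. Applying $\pi_t$ and using (8),
$$
\pi_t(y_t)=\pi_{t+1}(y_{t+1})+u_t. \tag{9}
$$
Subtracting (9) from the formula for $y_t$ proves the second identity in (4). Summing (9) over $t$ recovers (2).

Iterating (4) gives
$$
\bar y_{t+1}=A^{T-t-1}\bar y_T-\sum_{s=t+1}^{T-1}w_sA^{s-t-1}h_s.
$$
Apply $\tilde\pi_{t+1}$. By the Markov property, $\tilde\pi_{t+1}(A^{s-t-1}h_s)=\mathsf P(Z_{s+1}\ne z_{s+1}\mid D_t)$, and $\tilde\pi_{t+1}(A^{T-t-1}\bar y_T)$ is the right-hand side of (5). ∎

## Appendix B. Proof of Theorem 1

**Upper bound.** Normalize $\operatorname{osc}f=1$. Put $S_k=\operatorname{osc}\bar y_{T-k}$ and $B_k=\max|\bar y_{T-k}|$, so that $S_0=1$ and $B_0\le1$.

Let $t=T-k$. By (4), $|w_t|\le B_{k-1}$, and hence
$$
S_k\le S_{k-1}+\sigma B_{k-1}.
$$
Next, write $v=A\bar y_{t+1}$. By (4),
$$
\bar y_t(x)=g_t(x)\,\big(v(x)-0\big)+h_t(x)\,\big(v(x)-w_t\big).
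$$
The numbers $v(x)$, $0$ and $w_t$ are all averages of $\bar y_{t+1}$, so any two differ by at most $S_{k-1}$. Thus $B_k\le S_{k-1}$.

Induction gives $B_k\le F_{k+1}$ and $S_k\le F_{k+2}$. Therefore $|w_{T-k}|\le B_{k-1}\le F_k$.

**Sharpness.** In Example 1, $\pi_t=\mu$ for all $t$, and
$$
\tilde\pi_{t+1}=\kappa\delta_3+(1-\kappa)\mu,\qquad \kappa=\frac{1-\epsilon}{1-\epsilon\sigma}.
$$
By (4),
$$
w_t=\kappa\,\bar y_{t+1}(3),\qquad \bar y_t(3)=\bar y_{t+1}(4)-w_t,\qquad \bar y_t(4)=\bar y_{t+1}(3)-(1-\sigma)w_t.
$$
When $\kappa=1$, the pair $(\bar y(3),\bar y(4))$ starts at $(1,0)$ and evolves by $(a,b)\mapsto(b-a,\sigma a)$. This gives $w_{T-k}=(-1)^{k-1}F_k$.

If $\sigma=1$, then $\kappa=1$ exactly. Otherwise $\kappa\to1$ as $\epsilon\to0$. Finally, mix the rows of $A$ and $C$ with a small amount of the uniform law. This makes the model positive without increasing $\operatorname{osc}C(\cdot,z)$, and for fixed $T$ the weights change continuously. ∎

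## Appendix C. Proof of Theorem 2

### C.1 Reduction to polynomials

Call $p_a(\lambda)=\lambda^n+a_1\lambda^{n-1}+\dots+a_n$ *admissible* if $n\ge2$, all $a_k\in[0,1)$, and $a_1,a_2>0$.

**Lemma 1.** *For $\lambda\in\mathbb C\setminus[0,\infty)$, the following are equivalent.*

*(i) $\lambda\in\Phi_-$.*

*(ii) Either $|\lambda|\le1$, or $|\lambda|>1$ and $1+\sum_{k\ge1}a_k\lambda^{-k}=0$ for some $a_k\ge0$ with $\sup_ka_k<1$.*

*(iii) $\lambda$ is a root of an admissible polynomial.*

*Proof.* (i)⇒(ii). Suppose $|\lambda|>1$ and $\lambda=s\lambda_0$, with $s<1$ and $\lambda_0\in\Phi$. Multiply the $k$-th coefficient of the series for $\lambda_0$ by $s^k$.

(iii)⇒(i). The number $\lambda/s$ is a root of the polynomial with coefficients $a_ks^{-k}$. These lie in $[0,1]$ for $s<1$ close to $1$, so $\lambda/s\in\Phi$.

(ii)⇒(iii). Put $x=1/\lambda$. Let $V=\mathbb R$ if $x$ is real and $V=\mathbb C$ otherwise, so that $x$ and $x^2$ span $V$ over $\mathbb R$.

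Let $j$ be the least integer with $j|\arg x|\ge\pi$. Then $0$ lies in the convex hull of $1,x^{j-1},x^j$. Hence $x$ is a root of a polynomial of degree at most $j$ with nonnegative coefficients. After dividing by a power of $x$, we may take its constant term to be positive. Multiplying by $x+\dots+x^{j+1}$ gives a relation $\sum_{k=1}^Lb_kx^k=0$ with $L\ge2$ and all $b_k>0$. It follows that, for every $\delta>0$, the set
$$
\mathcal B_\delta=\Big\{\sum_{k=1}^Lb_kx^k:\ 0<b_k<\delta\Big\}
$$
is an open neighborhood of $0$ in $V$.

If $|\lambda|>1$, take $\delta=1-\sup_ka_k$. For large $n\ge L$, the tail $\sum_{k>n}a_kx^k$ lies in $\mathcal B_\delta$. Absorbing it into the first $L$ coefficients gives an admissible polynomial.

If $|\lambda|\le1$, the sets $\mathcal B_1,\ x^L\mathcal B_1,\ x^{2L}\mathcal B_1,\ldots$ all contain one fixed ball about $0$ in $V$. The sum of sufficiently many of them contains $-1$. This again gives an admissible polynomial. ∎

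Note also that $\Phi_-\cap[0,\infty)=[0,1)$.

### C.2 Every pole lies in $\Phi_-$

Represent $\mathbb V$ by the functions with $\bar\pi(y)=0$. By (4), a pole $\lambda$ has a nonzero complex eigenvector satisfying
$$
\lambda y=Ay-wh,\qquad w=\tilde\pi(y),\qquad \bar\pi(y)=0.
$$

Suppose $\lambda=1$. Applying the stationary law of $A$ gives $w=0$, since $h>0$. Then $Ay=y$, so $y$ is constant and hence zero. Thus $1$ is not a pole.

Suppose $|\lambda|>1$. Then $y=-w\sum_{k\ge1}\lambda^{-k}A^{k-1}h$, and so $w\ne0$. Applying $\tilde\pi$ gives
$$
1+\sum_{k\ge1}a_k\lambda^{-k}=0,\qquad a_k=\tilde\pi(A^{k-1}h)\in[0,\max h].
$$
This excludes real $\lambda>1$. Since $\max h<1$, every pole outside $[0,\infty)$ satisfies condition (ii) of Lemma 1. All poles therefore lie in $\Phi_-$.

### C.3 Every point of $\Phi_-$ is a pole

For $\lambda\in[0,1)$, take $g\equiv\frac12$ and a positive two-state chain with second eigenvalue $\lambda$. Then $M=A$ on $\mathbb V$.

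Any other $\lambda\in\Phi_-$ is a root of an admissible polynomial $p_a$. Define a two-token model on the states $\{*,0,1,\dots,n\}$ by
$$
h(*)=0,\qquad h(0)=1,\qquad h(k)=a_k\quad(1\le k\le n).
$$
State $k$ moves to $k+1$ for $0\le k<n$. The rows of $A$ at $*$ and at $n$ both equal $\frac12(\delta_*+\delta_0)$.

Row $0$ of $\operatorname{diag}(g)A$ vanishes, so the only cycle in the graph of this matrix is the loop at $*$. It therefore has the simple eigenvalue $\frac12$, and all its other eigenvalues are zero. We have $\bar\pi=\frac12(\delta_*+\delta_0)$ and $\tilde\pi=\delta_1$. For $\bar\pi(y)=0$, with the convention $y(n+1)=0$,
$$
(My)(*)=(My)(0)=0,\qquad (My)(k)=y(k+1)-a_ky(1)\quad(1\le k\le n).
$$
Thus $M$ maps $\mathbb V$ into an $n$-dimensional subspace, on which it is a companion matrix. Its characteristic polynomial, evaluated at $\lambda$, is $\lambda\,p_a(\lambda)$.

It remains to make the model positive without moving the pole. Mix every row of $A$ and $C$ with a fraction $\eta$ of the uniform law. Let $\chi(\eta,a)$ be the characteristic polynomial of the resulting $M$, evaluated at the fixed number $\lambda$. It takes values in the space $V$ from the proof of Lemma 1. It is jointly continuous near $\eta=0$ and the given $a$, because the Perron eigenvalue is simple.

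Let $j=\dim_{\mathbb R}V\in\{1,2\}$. Vary only $a_1,\dots,a_j$, in a small closed ball inside $(0,1)^j$ centered at their given values. The map $\chi(0,\cdot)$ is an affine bijection $\mathbb R^j\to V$ that vanishes at the center. By homotopy invariance of the Brouwer degree, $\chi(\eta,\cdot)$ has a zero in the ball for every small $\eta>0$. The corresponding positive model has the pole $\lambda$. ∎

## Appendix D. Proof of Theorem 3

We construct models whose step matrices, up to sign, all preserve one cone. Rare tokens can then slow the growth but cannot cancel it.

### D.1 A class of models

Take nodes $Q=\{0,\dots,n\}$ and a map $\tau:Q\to Q$ with $\tau(0)=0$ and $\tau^n\equiv0$. Let $b(i,j)\ge0$ have row sums $b(i)\in(0,1)$, and let $Q_1$ index its nonzero columns. The vocabulary consists of the token $0$ and disjoint classes $O_j$, $j\in Q_1$, each of size $N$.

At node $i$, the source has two kinds of moves:

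- With probability $b(i,j)$, it emits a uniform token of $O_j$ and moves to $j$.
- With probability $1-b(i)$, it emits $0$ and moves to $\tau(i)$.

This is an HMM on the state space $(\{0\}\times\tau(Q))\cup(\{1\}\times Q_1)$. State $(0,j)$ emits $0$, and state $(1,j)$ emits uniformly from $O_j$. Set
$$
\nu_i=(1-b(i))\,\delta_{(0,\tau(i))}+\sum_jb(i,j)\,\delta_{(1,j)},\qquad A((s,j),\cdot)=\nu_j,\qquad \mu=\nu_0.
$$
The posterior is always $\nu_i$, where $i$ is the current node.

Put $h(s,j)=s$ and $Y_i=\nu_i(y)$, so that $(Ay)(s,j)=Y_j$. By (6), the step matrix for the token $0$ at node $i$ is
$$
M^{(i)}y=Ay-w^{(i)}h,\qquad w^{(i)}=\sum_j\frac{b(i,j)}{b(i)}\,Y_j-Y_{\tau(i)}.
$$
Also put $M^{(*)}=A$ and $w^{(*)}=0$. We call these $n+2$ maps the *ideal matrices*. They do not depend on $N$. Each acts, with its own $w$, by
$$
Y_k\ \longmapsto\ (1-b(k))\,Y_{\tau(k)}+\sum_jb(k,j)\,Y_j-b(k)\,w. \tag{10}
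$$

### D.2 Two choices of parameters

Let $\frac12<p<1$ and $0<\epsilon<1-p$. Read node indices modulo $n+1$, and put
$$
b(i,1)=\epsilon\quad(i\text{ even}),\qquad b(i,i+1)=p\quad(i\text{ odd}).
$$
All other entries of $b$ are zero. Define linear functionals on $\mathbb V$ by
$$
x_k=(-1)^{k+1}(Y_k-Y_0),\qquad \xi_k=x_k-x_{k+2}\qquad(1\le k\le n),
$$
with the convention $x_0=x_{n+1}=x_{n+2}=0$. The vector $\xi(y)$ determines $Y$ modulo constants. It therefore determines the image of $y$ in $\mathbb V$ under each ideal matrix $M$. Below, a prime denotes evaluation at $-My$.

**Case (a).** Take $n=2$, $\tau(1)=0$ and $\tau(2)=1$. Then $d=4$, and (10) gives
$$
\xi_1'=\epsilon\xi_1+p\xi_2+(p-\epsilon)w,\qquad \xi_2'=(1-\epsilon)\xi_1.
$$
Here $w^{(0)}=\xi_1$, $w^{(1)}=-\xi_2$ and $w^{(2)}=w^{(*)}=0$. So $\xi_1'$ equals $p(\xi_1+\xi_2)$, $\epsilon(\xi_1+\xi_2)$ and $\epsilon\xi_1+p\xi_2$, respectively.

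Define $P\xi=(\xi_1+\xi_2,\ \xi_1)$. This matrix is primitive, with Perron root $\Lambda=\varphi$.

**Case (b).** Take $n\ge3$ odd and $\tau(i)=i+1$ for $1\le i\le n$. Then (10) gives
$$
x_k'=x_{k+1}+\epsilon x_1+(p-\epsilon)w\quad(k\text{ odd}),\qquad x_k'=(1-\epsilon)x_{k+1}\quad(k\text{ even}).
$$
For $k<n$, it follows that $\xi_k'=\xi_{k+1}$ when $k$ is odd and $\xi_k'=(1-\epsilon)\xi_{k+1}$ when $k$ is even. The last coordinate is
$$
\xi_n'=\epsilon(\xi_1+\xi_3+\dots+\xi_n)+(p-\epsilon)w.
$$
Here $w^{(0)}=\xi_1+\xi_3+\dots+\xi_n$, and $w^{(i)}=\xi_1+\xi_3+\dots+\xi_{i-1}$ for even $i\ge2$. The remaining $w^{(i)}$ vanish.

Define $P\xi=(\xi_2,\dots,\xi_n,\ \xi_1+\xi_3+\dots+\xi_n)$. This matrix is irreducible and has a positive diagonal entry, so it is primitive. Its Perron root solves
$$
\Lambda^{-1}+\Lambda^{-3}+\dots+\Lambda^{-n}=1,
$$
and tends to $\varphi$ as $n\to\infty$.

The action of $A$ on $\xi$ is nilpotent at $\epsilon=0$. Every nonzero eigenvalue of $A$ on $\mathbb V$ is an eigenvalue of this action. Hence $|\lambda_2|\to0$ as $\epsilon\to0$, for fixed $n$.

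**Common properties.** In both cases:

1. For each ideal $M$, the map $-M$ acts on $\xi$ by a matrix that is entrywise at least $\epsilon P$. For $M^{(0)}$, the matrix is at least $pP$.
2. The vector $\xi(h)$ is nonnegative and nonzero. Indeed, $x_k(h)=p-\epsilon$ for odd $k\le n$, and $x_k(h)=0$ for even $k$.
3. If all entries of $\xi(y)$ are positive, then $\nu_0(Ay)-\nu_j(y)\ne0$ for every $j\in Q_1\cup\{0\}$. Indeed, such a $j$ is either $1$ or even, and the difference is $-(1-\epsilon)x_1$ or $\epsilon x_1+x_j$, respectively.

### D.3 A robust cone

Let $\ell(y)$ be the pairing of $\xi(y)$ with a positive left Perron vector of $P$. Choose $J$ such that $P^j$ is entrywise positive for all $j\ge J$. Let $\mathcal W$ be the finite set of products of between $J$ and $2J-1$ factors $-M$, with each $M$ ideal.

By property 1, if $\xi(y)\ge0$ and $\ell(y)=1$, then for all $W\in\mathcal W$,
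$$
\xi(Wy)>0,\qquad \ell(Wy)\ge\epsilon^{2J},\qquad \ell\big((-M^{(0)})^Jy\big)\ge(p\Lambda)^J.
$$
Since $Wy$ depends only on $\xi(y)$, the points $Wy/\ell(Wy)$ form a compact set $E$. It lies in $\{\ell=1,\ \xi>0\}$, which is relatively open in the hyperplane $\{\ell=1\}$ of $\mathbb V$. Choose a compact neighborhood $E'$ of $E$ in this relatively open set.

By compactness and properties 2 and 3, there is a tolerance $\delta>0$ with the following consequences. Let $W'$ be obtained from some $W\in\mathcal W$ by changing each factor by less than $\delta$. Let $y$ lie in $E'$, or let $y=h'/\ell(h')$ with $h'$ within $\delta$ of $h$. Then
$$
\frac{W'y}{\ell(W'y)}\in E',\qquad \ell(W'y)\ge\epsilon^{3J},\qquad \ell(W'y)\ge(p^2\Lambda)^J\ \text{ if }W=(-M^{(0)})^J. \tag{11}
$$
Moreover, all functionals within $\delta$ of those in property 3 are uniformly bounded away from zero on $E'$. From here on, $\xi$, $\ell$ and $E'$ are held fixed.

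### D.4 An open set of models

First choose $N>2/\delta$. By (7), the step matrix of any nonzero token is within $1/N$ of $A$.

Next, add a small $\eta>0$ to each $b(i,j)$ with $j\in Q_1$. Call the result the *reference model*. For small $\eta$, each of its finitely many step matrices is at distance less than $\delta$ from the corresponding ideal matrix.

Let $H$ be the convex hull of the reference model's measures $\nu_i$. It has the following properties.

- On $H$, the probability of every token is bounded away from $0$ and $1$.
- The filter update for a token of $O_j$ maps all of $H$ to $\nu_j$.
- The update for the token $0$ maps a mixture of some of the $\nu_i$ to a mixture of the corresponding $\nu_{\tau(i)}$.

Since $\tau^n\equiv0$, the update along any word of length $n$ is constant on $H$. In particular, the reference posterior depends only on the last $n$ tokens.

Now consider any model $(\mu',A',C')$ close to the reference model. Each of its posteriors is either $\mu'$ or a mixture of rows of $A'$, so it is close to $H$. Every prompt therefore has positive probability. The updates along the finitely many words of length at most $n$ are uniformly continuous near $H$, jointly in the measure and the parameters.

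For $t\ge n$, apply this continuity to the last $n$ tokens, on which the reference update is constant. For $t<n$, apply it to the whole prefix. We conclude that the posteriors of the two models are close, uniformly over all prompts and all times.

Hence there is an open neighborhood of the reference model on which the following statements hold.

- Every $M_t$ is within $\delta$ of an ideal matrix.
- If $t\ge n$ and $z_{t-n+1}=\dots=z_{t+1}=0$, then $M_t$ is within $\delta$ of $M^{(0)}$.
- The function $1-f$, which equals $-y_T$ in $\mathbb V$, is within $\delta$ of $h$.
- The functional $y\mapsto\mu(Ay)-\pi_1(y)$ is within $\delta$ of one of those in property 3.

We also need nonzero tokens to be rare. Before the perturbations, the source leaves node $0$ with probability $\epsilon$. From any node, it reaches $0$ within $n$ steps with probability at least $(1-p)^n$. The stationary frequency of nonzero tokens is thus at most $K\epsilon$, where $K=1+n(1-p)^{-n}$.

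State $(0,0)$ is reachable from every state. The stationary law is therefore unique and continuous under perturbation. After decreasing $\eta$ and shrinking the neighborhood, the ergodic theorem shows that the limiting frequency of nonzero tokens is almost surely at most $2K\epsilon$.

### D.5 The growth rate

For $T>J$, split the product $M_1\cdots M_{T-1}$ into consecutive blocks. The block containing $M_{T-1}$ has length between $J$ and $2J-1$, and the others have length $J$.

Call a block *good* if it has length $J$ and all its factors are within $\delta$ of $M^{(0)}$. Each nonzero token spoils at most $n+1$ blocks. Almost surely, all but $2K(n+1)\epsilon T+o(T)$ blocks are therefore good.

Apply (11) block by block, starting from $-y_T$. This shows that $y_1/\ell(y_1)\in E'$ and that, almost surely,
$$
\liminf_{T\to\infty}\frac1T\log|\ell(y_1)|\ \ge\ \log(p^2\Lambda)-2K(n+1)J\epsilon\,\log\frac{p^2\Lambda}{\epsilon^3}. \tag{12}
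$$
By (8),
$$
|2u_0|\ \ge\ (1-q_0)|w_0|\ =\ |\mu(Ay_1)-\pi_1(y_1)|\ \ge\ c\,|\ell(y_1)|,
$$
where $c>0$ does not depend on $T$. So (12) also holds with $u_0$ in place of $\ell(y_1)$.

Finally, choose the parameters in the following order.

1. Choose $p$, and $n$ in case (b), so that $p^2\Lambda>r$. This fixes $J$ and $K$.
2. Choose $\epsilon$ so that the right-hand side of (12) exceeds $\log r$. In case (b), also require $|\lambda_2|<\gamma$.
3. Choose $\delta$, $N$, $\eta$ and the neighborhood as above. In case (b), continuity of eigenvalues lets us retain $|\lambda_2|<\gamma$. ∎

## Appendix E. Proof of Proposition 2

Replacing $g_t$ by $\theta g_t$ leaves $\pi_{t+1}$ in (3) unchanged. The derivations of (4), (6), (7) and (9) use only (3) and $0\le g_t\le1$, so they remain valid. In particular, (2) holds.

On $\mathbb V$, define $\|y\|=\sup_{k\ge0}r^{-k}\operatorname{osc}(A^ky)$. Then
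$$
\operatorname{osc}y\le\|y\|\le K\operatorname{osc}y,\qquad \|Ay\|\le r\|y\|,\qquad \|h_t\|\le K\theta.
$$
By (6) and (7), $|w_t|\le r\|y_{t+1}\|$ and $\|y_t\|\le r(1+K\theta)\|y_{t+1}\|$. Iterating from $\|y_T\|\le K\operatorname{osc}f$ gives the bound. ∎
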